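\documentclass{amsart}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\tto}{\Rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\w}{w_{ij}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\I}{\mathbf{1}}
\DeclareMathOperator\rank{rank}
\DeclareMathOperator\tr{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Row sums and L\'evy--Khintchine spectra]{Row Sums and Convergence to
L\'evy--Khintchine Spectral Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
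We compare a Hermitian matrix having independent upper triangular entries
with the i.i.d.\ matrix obtained by pooling their distributions.
The entries are asymptotically centered and individually negligible,
but may be sparse or heavy-tailed.
Assuming that the row sums of the pooled matrix converge to a law $\nu$
with a finite logarithmic moment, we show that the two matrices have the same
limiting spectral distribution if and only if all but a vanishing fraction of
the randomly signed row sums of the original matrix converge to $\nu$.
This carries Chin's characterization of the semicircle law over to
non-Gaussian limits.
Under the same assumptions, the pooled matrix maximizes the regularized
log-determinant of the limiting spectrum.
The proofs rest on the concavity of this quantity as a function of the
intensities of a multitype Poisson tree.
\end{abstract}
\maketitle

\section{Introduction}

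By a \emph{Hermitian Wigner ensemble} we mean a sequence of random Hermitian
matrices $W_n=(\w)_{i,j=1}^n$ such that the $\w$ with $i\le j$ are
independent for each $n$.
We write $\mu_{W_n}$ for the empirical distribution of the eigenvalues,
$\E\mu_{W_n}$ for its mean, $\tto$ for weak convergence, and $L$ for the
L\'evy metric. The centering condition used in this paper is
\begin{equation}\label{eq:zero}
\frac1n\sum_{i,j=1}^n\bigl|\E[\w;|\w|\le1]\bigr|^2\to0.
\end{equation}
Let $\nu_{ni}$ be the law of $\sum_j\pm|\w|$, where the signs are fair and
independent of everything else.
We say that \emph{the rows converge to $\nu$} if
\begin{equation}\label{eq:rows}
\frac1n\sum_{i=1}^nL(\nu_{ni},\nu)\to0.
\end{equation}

Building on a sufficient condition of G\"otze, Naumov, and Tikhomirov
\cite{GNT15}, Chin showed that convergence to the semicircle distribution
$\musc$ can be read off from the rows.

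\begin{theorem}[Gaussian rows, {\cite[Corollary 1.10]{Chi21}}]\label{thm:chin}
Assume \eqref{eq:zero}, that $n^{-1}\sum_{i,j}\P(|\w|>\eps)\to0$ for all
$\eps>0$, and that
\begin{equation}\label{eq:margin}
\frac1n\sum_{i\in J_n}\sum_{j=1}^n\E[|\w|^2;|\w|\le1]\to0
\qquad\text{whenever $|J_n|/n\to0$.}
\end{equation}
Then $\E\mu_{W_n}\tto\musc$ if and only if the rows converge to the standard
normal distribution.
\end{theorem}

For i.i.d.\ entries, the pairing of the normal distribution with the
semicircle is one instance of a general correspondence.

\begin{theorem}[L\'evy--Khintchine ensembles, {\cite[Theorem 1.1]{Jun18}}]
\label{thm:jung}
For each symmetric infinitely divisible law $\nu$ there is a probability
measure $\mu_\nu$ with the following property.
If the entries of $W_n$ above the diagonal are i.i.d., real, and symmetrically
distributed, the diagonal is zero, and $\nu_{n1}\tto\nu$, then
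$\mu_{W_n}\tto\mu_\nu$ a.s.
\end{theorem}

Stable laws give the spectra of heavy-tailed matrices \cite{BG08,BCC11},
and compound Poisson laws give those of sparse weighted Erd\H{o}s--R\'enyi
graphs \cite{KSV04,BL10}.
We ask whether the equivalence in Theorem~\ref{thm:chin} persists for these
laws. If an inhomogeneous matrix has the spectrum that its entries would
produce when spread evenly over all positions, must its rows all look alike?

To make this precise, pick $(I,J)$ uniformly from $\{1,\ldots,n\}^2$,
independently of $W_n$.
The \emph{pooled matrix} $\bar W_n$ is the real symmetric matrix whose upper
triangular entries are independent copies of $\pm|w_{IJ}|$.
Let $\bar\nu_n$ be the law of one of its row sums. We assume
\begin{equation}\label{eq:null}
\frac1n\sum_{i,j=1}^n\P(|\w|>\eps)^2\to0\qquad\text{for all $\eps>0$}
\end{equation}
and
\begin{equation}\label{eq:pool}
\bar\nu_n\tto\nu.
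\end{equation}
The square in \eqref{eq:null} is important. Every row may contain large
entries, as long as their positions are not predictable.
These conditions make $\nu$ symmetric and infinitely divisible, and give
$\E\mu_{\bar W_n}\tto\mu_\nu$. (The diagonal is immaterial; see
Section~\ref{sec:suff}.) Our last assumption is
\begin{equation}\label{eq:log}
\int_\R\log(1+|x|)\,\nu(dx)<\infty,
\end{equation}
which holds for every stable law.

\begin{theorem}[characterization]\label{thm:main}
Let $(W_n)_{n\in\N}$ be a Hermitian Wigner ensemble satisfying \eqref{eq:zero}
and \eqref{eq:null}--\eqref{eq:log}.
Then $\E\mu_{W_n}\tto\mu_\nu$ if and only if the rows converge to $\nu$.
The ``if'' part holds without \eqref{eq:log}.
\end{theorem}

The substance of the theorem is the necessity.
In \cite{Chi21}, necessity comes from the second and fourth moments of the
spectrum, which identify the variances of the rows.
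Here we have to identify the whole law of each row, and $\mu_\nu$ may have no
finite moment of positive order.
Truncation does not solve this problem, because the hypothesis does not
specify the limiting spectrum of the truncated matrix.
We use an extremal property instead. For $\eta>0$, let
\[
\Phi_\eta(\mu):=\int_\R\log(1+x^2/\eta^2)\,\mu(dx),
\]
so that $\Phi_\eta(\mu_{W_n})=n^{-1}\log\det(1+W_n^2/\eta^2)$.

\begin{theorem}[pooling increases the log-determinant]\label{thm:ext}
Assume \eqref{eq:zero} and \eqref{eq:null}--\eqref{eq:log}.
Then $(\E\mu_{W_n})_{n\in\N}$ is tight. If it converges to $\mu$ along a
subsequence, then
\[
\Phi_\eta(\mu)\le\Phi_\eta(\mu_\nu)<\infty\qquad\text{for all $\eta>0$.}
\]
If \eqref{eq:rows} fails along that subsequence, then the first inequality is
strict for all sufficiently large $\eta$.
\end{theorem}

It follows that one fractional moment, when finite, decides the matter.

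\begin{corollary}[fractional moments]\label{cor:frac}
In the setting of Theorem~\ref{thm:ext}, we have
$\mu(\{0\})\ge\mu_\nu(\{0\})$ and
\[
\int_\R|x|^p\,\mu(dx)\le\int_\R|x|^p\,\mu_\nu(dx)
\qquad\text{for $0<p<2$.}
\]
If $\nu$ has a finite $p$th absolute moment, then the right side is finite,
and equality holds if and only if \eqref{eq:rows} holds along the subsequence.
\end{corollary}

Here are the two basic non-Gaussian cases.
The \emph{energy} of a graph is the sum of the absolute values of its
adjacency eigenvalues.
Let $\mu_c$ be the limiting spectral distribution of the Erd\H{o}s--R\'enyi
graph $G(n,c/n)$, and let $e(c):=\int|x|\,d\mu_c$.

\begin{corollary}[sparse graphs]\label{cor:graph}
Let $W_n$ be the adjacency matrix of a graph whose edges are present
independently with probabilities $p_{ij}$, where
$n^{-1}\sum_{i,j}p_{ij}\to c\in(0,\infty)$ and
$n^{-1}\sum_{i,j}p_{ij}^2\to0$.
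Let $e_n$ be its expected energy divided by $n$.
Then $\limsup e_n\le e(c)$, and the following are equivalent:
\[
\E\mu_{W_n}\tto\mu_c;\qquad e_n\to e(c);\qquad
\frac1n\sum_{i=1}^n\Bigl|\sum_{j=1}^np_{ij}-c\Bigr|\to0.
\]
\end{corollary}

\begin{corollary}[heavy tails]\label{cor:stable}
Let $\nu$ be a nondegenerate symmetric $\alpha$-stable law, $0<\alpha<2$.
For $i\le j$, let $\w=a_{ij}x_{ij}$, where the $x_{ij}$ are i.i.d.\ with law
$\nu$, and the real constants $a_{ij}=a_{ji}$ satisfy $\max|a_{ij}|\to0$ and
$n^{-1}\sum_{i,j}|a_{ij}|^\alpha\to1$.
Then $\E\mu_{W_n}\tto\mu_\nu$ if and only if
\[
\frac1n\sum_{i=1}^n\Bigl|\sum_{j=1}^n|a_{ij}|^\alpha-1\Bigr|\to0.
\]
\end{corollary}

Earlier work on inhomogeneous sparse and heavy-tailed matrices computes the
spectrum from a limiting profile of the entries.
See Belinschi, Dembo, and Guionnet \cite{BDG09} for heavy tails,
Bose, Saha, Sen, and Sen \cite{BSSS22} for a general moment formula, and
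Avena, Hazra, and Malhotra \cite{AHM23} for sparse graphs.
In those models, the sufficiency of homogeneous rows can be read off from the
formulas for the limit.
We have not found the converse, or the inequality of Theorem~\ref{thm:ext},
in the literature.

\begin{remark}
\begin{enumerate}
\item
Theorem~\ref{thm:ext} fails without \eqref{eq:null}.
A fixed perfect matching with random signs has spectral distribution
$(\delta_{-1}+\delta_1)/2$, while its pooled matrix has the limit $\mu_1$.
Both measures have second moment $1$, so Jensen's inequality shows that the
matching has the strictly larger $\Phi_\eta$.
\item
Condition \eqref{eq:pool} cannot simply be omitted from
Theorem~\ref{thm:main}.
Take centered Gaussian entries of variance $n^{-1/2}$ in the first
$\lfloor\sqrt n\rfloor$ rows and columns, and of variance $n^{-1}$ elsewhere.
The limit is $\musc$ by the rank inequality \eqref{eq:rank}, but the rows
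converge to the normal law of variance $2$.
\item
We do not know whether \eqref{eq:log} can be removed from
Theorem~\ref{thm:main}, or whether \eqref{eq:pool} can be replaced by a uniform
integrability condition like \eqref{eq:margin} when $\nu$ is not Gaussian.
\end{enumerate}
\end{remark}

Section~\ref{sec:rows} restates \eqref{eq:rows} in terms of Laplace exponents.
Section~\ref{sec:tree} introduces a Poisson tree whose spectrum approximates
that of $W_n$, and Section~\ref{sec:suff} uses its moments to prove
sufficiency.
Section~\ref{sec:conc} contains the main new step: $\Phi_\eta$ is a concave
function of the intensities of the tree.
Section~\ref{sec:nec} deduces Theorem~\ref{thm:ext}, and hence necessity.
Section~\ref{sec:cor} proves the corollaries.
The reduction from matrices to trees uses standard methods and is deferred
to Appendix~\ref{app:reduct}.

\section{Convergence of the rows}\label{sec:rows}

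For $s>0$, define a bounded continuous function on $[0,\infty)$ by
$\phi_s(\xi):=(1-e^{-s\xi})/(\xi\wedge1)$ and $\phi_s(0):=s$.
Let $\nu$ be symmetric and infinitely divisible, with Gaussian variance
$\sigma^2$ and L\'evy measure $m$.
Let $\theta$ be the sum of $\sigma^2\delta_0$ and the image of
$(x^2\wedge1)\,m(dx)$ under $x\mapsto x^2$, and put
\[
\psi(s):=\int\phi_s\,d\theta=\sigma^2s+\int_\R(1-e^{-sx^2})\,m(dx).
\]
This function is continuous and nondecreasing, and $\psi(0+)=0$.

\begin{lemma}[null arrays]\label{lem:null}
For each $n$, let $X_{n1},\ldots,X_{nn}$ be independent and symmetric, with
$\max_j\P(|X_{nj}|>\eps)\to0$ for all $\eps>0$.
Any limit law of $\sum_jX_{nj}$ is symmetric and infinitely divisible.
For such a law $\nu$, the following are equivalent:
\begin{enumerate}
\item $\sum_jX_{nj}$ converges in distribution to $\nu$.
\item $(\xi\wedge1)\sum_j\P(X_{nj}^2\in d\xi)\tto\theta$ on $[0,\infty)$.
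\item $\sum_j\E[1-e^{-sX_{nj}^2}]\to\psi(s)$ for all $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion and the equivalence of (1) and (2) are the symmetric case
of the classical limit theorem for null arrays \cite[Chapter 15]{Kal02}.
Clearly (2) implies (3).
Under (3), the measures in (2) have bounded mass, since $\phi_1\ge1-1/e$.
Any limit point $\theta'$ on $[0,\infty]$ satisfies
$\int\phi_s\,d\theta'=\psi(s)$, where $\phi_s(\infty):=1$.
It has no mass at $\infty$ because $\psi(0+)=0$.
The derivative of $\psi$ is then the Laplace transform of
$(\xi\vee1)\,\theta'(d\xi)$, so $\theta'=\theta$.
\end{proof}

Assume \eqref{eq:null} and \eqref{eq:pool}, and set
\[
\theta_{ni}(d\xi):=(\xi\wedge1)\sum_{j}\P(|\w|^2\in d\xi),\qquad
\psi_{ni}(s):=\sum_{j}\E[1-e^{-s|\w|^2}].
\]
Their averages over $i$, denoted by $\bar\theta_n$ and $\bar\psi_n$, are the
corresponding objects for a row of $\bar W_n$.
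By Jensen's inequality, $\bar W_n$ satisfies \eqref{eq:null}.
Lemma~\ref{lem:null} therefore gives $\bar\theta_n\tto\theta$ and
$\bar\psi_n\to\psi$. Let
\[
R_n(s):=\frac1n\sum_{i=1}^n|\psi_{ni}(s)-\bar\psi_n(s)|.
\]

\begin{lemma}[homogeneous rows]\label{lem:rows}
Condition \eqref{eq:rows} holds if and only if $R_n(s)\to0$ for all $s>0$.
In that case, every bounded $\theta$-a.e.\ continuous Borel function
$\phi\ge0$ satisfies
\begin{equation}\label{eq:test}
\frac1n\sum_{i=1}^n\Bigl|\int\phi\,d\theta_{ni}-\int\phi\,d\theta\Bigr|\to0.
\end{equation}
The same statements hold along any subsequence.
\end{lemma}

\begin{proof}
We select rows as in \cite[Section 7]{Chi21}.
Say that a convergence holds \emph{for typical rows} if there are
$K_n\subset\{1,\ldots,n\}$ with $|K_n|/n\to1$ such that it holds along every
choice of $i_n\in K_n$.
By Markov's inequality, a nonnegative array whose averages over $i$ tend to $0$
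tends to $0$ for typical rows. For bounded arrays the converse is true.
By a diagonal argument, one sequence $(K_n)$ serves for countably many arrays.

By \eqref{eq:null}, typical rows form a null array.
Hence Lemma~\ref{lem:null} shows that \eqref{eq:rows} is equivalent to
$\theta_{ni}\tto\theta$ for typical rows, and also to $\psi_{ni}\to\psi$ for
typical rows.
By monotonicity, the last convergence need only be checked at rational $s$,
so it follows from $R_n\to0$.

Conversely, assume \eqref{eq:rows}. Write $a_{ni}$ and $a$ for the integrals in
\eqref{eq:test}, so that
\[
|a_{ni}-a|=(a_{ni}-a)+2(a-a_{ni})_+.
\]
The average of the first term tends to $0$ because $\bar\theta_n\tto\theta$.
The second term is bounded and tends to $0$ for typical rows.
This proves \eqref{eq:test}, and the choice $\phi=\phi_s$ gives $R_n(s)\to0$.
\end{proof}

\section{Poisson trees and their moments}\label{sec:tree}

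A \emph{profile} is a symmetric array $\Lambda=(\Lambda_{ij})_{i,j=1}^n$ of
finite positive measures on some interval $(0,M]$.
Its \emph{pooled profile} $\bar\Lambda$ has all entries equal to
$n^{-2}\sum_{k,l}\Lambda_{kl}$.

A profile defines a random rooted tree whose vertices have types in
$\{1,\ldots,n\}$.
Independently for each $j$, a vertex of type $i$ has one child of type $j$ for
each point $\xi$ of a Poisson process with intensity $\Lambda_{ij}$.
The edge to that child has weight $\sqrt\xi$.
Different vertices reproduce independently.
Such trees are the usual way to describe sparse and heavy-tailed spectra
\cite{BL10,BCC11,Jun18}. We recall the construction of their spectral measures.

Cut the tree at depth $d$, and let $\tau_d$ be the spectral measure of its
weighted adjacency matrix at the root. This measure is symmetric.
For $\operatorname{Re}z>0$, let $v^{(d)}:=\int z/(z^2+x^2)\,\tau_d(dx)$.
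Then $|v^{(d)}|\le1/\operatorname{Re}z$, and the Schur complement formula gives
\begin{equation}\label{eq:rec}
v^{(0)}=\frac1z,\qquad
v^{(d+1)}=\Bigl(z+\sum_k\xi_kv^{(d)}[k]\Bigr)^{-1},
\end{equation}
where $v^{(d)}[k]$ belongs to the subtree of the $k$th child.
For real $z=\eta>0$ the recursion is decreasing, so $v^{(2d)}$ decreases and
$v^{(2d+1)}$ increases with $d$.

Write $A^{(k)}_{ij}:=\int\xi^k\,\Lambda_{ij}(d\xi)$, and let $C\ge M$ bound the
row sums of $A^{(1)}$.
For any root type, \eqref{eq:rec} gives
$\E|v^{(d+1)}-v^{(d)}|\le(C/\eta^2)^d/\eta$.
Thus $v^{(d)}$ converges a.s.\ at all rational $\eta>\sqrt C$, and by Vitali's
theorem on the whole half-plane.
Each moment of $\tau_d$ is constant for large $d$.
It follows that $\tau_d$ converges weakly a.s.\ to a probability measure $\tau$
with those moments.
The limit $v$ of $v^{(d)}$ is the transform of $\tau$, and it satisfies the
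recursion in \eqref{eq:rec}.
We define $\mu_\Lambda:=\E\tau$, where the type of the root is uniformly
distributed.

Closed walks of length $k$ that differ only by a renaming of the vertices have
the same \emph{shape}. There are at most $k^k$ shapes.
Suppose that the graph $(V,E)$ traced by a shape $\bc$ is a tree.
Then $\bc$ crosses each edge $e$ the same number $k_e$ of times in each
direction, and we put
\[
S(\bc,\Lambda):=\frac1n\sum_{F\colon V\to\{1,\ldots,n\}}\
\prod_{e=\{x,y\}\in E}A^{(k_e)}_{F(x)F(y)}.
\]
The $k$th moment of $\tau$ is the total weight of the closed walks of length
$k$ from the root.
The factorial moment measures of a Poisson process are the powers of its
intensity, so
\begin{equation}\label{eq:mom}
\int_\R x^k\,\mu_\Lambda(dx)=\sum_{\bc}S(\bc,\Lambda)\le k^kC^{k/2},
\end{equation}
where $\bc$ ranges over the tree shapes of length $k$.
For the bound, use $A^{(k_e)}_{ij}\le M^{k_e-1}A^{(1)}_{ij}$ and sum over the
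label of one leaf at a time. We call this procedure \emph{removing leaves}.
The bound in \eqref{eq:mom} satisfies Carleman's condition.

The next two lemmas are proved in Appendix~\ref{app:reduct}.
Let $\Lambda^K$ be the profile obtained from $\Lambda$ by replacing the entries
outside $K\times K$ with $0$.

\begin{lemma}[deleting types]\label{lem:delete}
We have $L(\mu_\Lambda,\mu_{\Lambda^K})\le2(n-|K|)/n$.
\end{lemma}

Call $M\ge1$ \emph{admissible} if $\theta(\{M\})=0$.
Let $\Lambda_{n,M}$ be the profile whose $(i,j)$-entry is the restriction of the
law of $|\w|^2$ to $(0,M]$.

\begin{lemma}[reduction to trees]\label{lem:reduct}
Assume \eqref{eq:zero}, \eqref{eq:null}, and \eqref{eq:pool}.
If $M$ is admissible, then
\[
\limsup_{n\to\infty}L(\E\mu_{W_n},\mu_{\Lambda_{n,M}})\le\theta((M,\infty)).
\]
\end{lemma}

This lemma also applies to $\bar W_n$, whose profile is $\bar\Lambda_{n,M}$.

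\section{Proof of sufficiency}\label{sec:suff}

Assume \eqref{eq:zero}, \eqref{eq:rows}, \eqref{eq:null}, and \eqref{eq:pool}.
We adapt the argument of \cite[Lemma 6.1]{Chi21}.
Fix an admissible $M$, and let $A^{(k)}$ be the matrices associated with
$\Lambda_{n,M}$.
Apply \eqref{eq:test} to $\xi^k\I\{\xi\le M\}/(\xi\wedge1)$, extended
continuously to $0$. This gives constants $c_k$, depending only on $\nu$ and
$M$, such that
\begin{equation}\label{eq:ck}
\frac1n\sum_{i=1}^n\Bigl|\sum_{j=1}^nA^{(k)}_{ij}-c_k\Bigr|\to0
\qquad\text{for all $k\ge1$.}
\end{equation}
Let $K_n:=\{i:\sum_jA^{(1)}_{ij}\le c_1+1\}$.
By \eqref{eq:ck}, we have $|K_n|/n\to1$ and
$n^{-1}\sum_{i\notin K_n}\sum_jA^{(k)}_{ij}\to0$.
Thus $\Lambda_n':=\Lambda_{n,M}^{K_n}$ still satisfies \eqref{eq:ck}, and its
row sums are bounded uniformly in $n$.

In $S(\bc,\Lambda_n')$, summing over the label of a leaf produces a row sum of
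some $A^{(k_e)}$.
When the label of the neighbor of that leaf is fixed, the sum over the
remaining labels is bounded.
So by \eqref{eq:ck}, replacing the row sum with $c_{k_e}$ causes an error of
$o(1)$. By induction, $S(\bc,\Lambda_n')\to\prod_ec_{k_e}$.

By \eqref{eq:mom}, the method of moments, and Lemma~\ref{lem:delete}, the
measures $\mu_{\Lambda_{n,M}}$ converge to a measure $\mu_{\nu,M}$ depending
only on $\nu$ and $M$. Lemma~\ref{lem:reduct} now gives
\[
\limsup_{n\to\infty}L(\E\mu_{W_n},\mu_{\nu,M})\le\theta((M,\infty)).
\]
Since the L\'evy metric is complete, $\E\mu_{W_n}$ converges to
$\lim_{M\to\infty}\mu_{\nu,M}$, which depends only on $\nu$.
The argument applies in particular to $\bar W_n$, with or without its diagonal.
Hence the limit is the measure $\mu_\nu$ of Theorem~\ref{thm:jung}.
This proves the sufficiency in Theorem~\ref{thm:main}.

\section{Concavity of the log-determinant}\label{sec:conc}

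Given a profile $\Lambda$ and $\eta>0$, let $v_i\in(0,1/\eta]$ be the variable
$v$ of Section~\ref{sec:tree} for a root of type $i$ and $z=\eta$. Write
\[
\rho_i(s):=\E e^{-s/v_i}=:e^{-f_i(s)}.
\]
By \eqref{eq:rec} and the formula for the Laplace functional of a marked
Poisson process,
\begin{equation}\label{eq:f}
f_i(s)=\eta s+\sum_{j=1}^n\int\E[1-e^{-s\xi v_j}]\,\Lambda_{ij}(d\xi).
\end{equation}

\begin{theorem}[concavity]\label{thm:conc}
Let $\Lambda^0$ and $\Lambda^1$ be profiles of the same size, and let
$\Delta:=\Lambda^1-\Lambda^0$ and $\Lambda^t:=\Lambda^0+t\Delta$.
For each $\eta>0$, the function $\Phi(t):=\Phi_\eta(\mu_{\Lambda^t})$ is $C^2$
and concave on $[0,1]$. More precisely,
\begin{align}
\Phi'(t)&=\frac1n\sum_{i,j=1}^n\int\E\log(1+\xi v_iv_j')\,\Delta_{ij}(d\xi),
\label{eq:first}\\
\Phi''(t)&\le-\frac1n\sum_{i=1}^n\int_0^\infty b_i(s)^2\rho_i(s)\,\frac{ds}s,
\label{eq:second}
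\end{align}
where $v_i$ and $\rho_i$ are computed for $\Lambda^t$, the variable $v_j'$ is a
copy of $v_j$ independent of $v_i$, and
\[
b_i(s):=\sum_{j=1}^n\int\E[1-e^{-s\xi v_j}]\,\Delta_{ij}(d\xi).
\]
\end{theorem}

Formula \eqref{eq:first} is the familiar effect of adding one edge, as in the
interpolation method for sparse graphs \cite{BGT13}.
The issue is the sign of the second derivative, since $\Delta$ is an arbitrary
signed array.

We start by writing \eqref{eq:f} with a symmetric kernel.
This form of the equation goes back to Rodgers and Bray \cite{RB88}; see also
\cite{KSV04,BGM14,AHM23}. With $J_1$ the Bessel function, let
\[
\kappa(x):=\sqrt x\,J_1(2\sqrt x)=\sum_{k\ge0}\frac{(-1)^kx^{k+1}}{k!\,(k+1)!}.
\]
The bound $|J_1(y)|\le y/2$ gives $|\kappa(x)|\le x$ for $x\ge0$.
Termwise integration shows that for $a,u>0$,
\begin{equation}\label{eq:bessel}
\int_0^\infty\kappa(ar)e^{-r/u}\,\frac{dr}r=1-e^{-au},\qquad
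\int_0^\infty\kappa(ar)e^{-r/u}\,dr=au^2e^{-au}.
\end{equation}

In what follows, a function is an $n$-tuple $h=(h_i)$ of real functions on
$(0,\infty)$. Products and inequalities are understood componentwise.
Let $\ell_i(s):=s$, and let $X$ be the Banach space of continuous $h$ with
$\|h\|_X:=\sup_{i,s}|h_i(s)|/s<\infty$.
If $\Gamma$ is a difference of two profiles, put
\[
(B_\Gamma h)_i(s):=\sum_{j=1}^n\int\Gamma_{ij}(d\xi)
\int_0^\infty\kappa(\xi sr)h_j(r)\,\frac{dr}r.
\]
Since $|\kappa(x)|\le x$, this is a bounded operator from $L^1=L^1(ds)$ to $X$.
By the first identity in \eqref{eq:bessel},
\begin{equation}\label{eq:fix}
f=\eta\ell+B_\Lambda\rho\qquad\text{and}\qquad b=B_\Delta\rho.
\end{equation}

Let $H$ be the real $L^2$ space with inner product
\[
\langle h,k\rangle:=\frac1n\sum_{i=1}^n\int_0^\infty
h_i(s)k_i(s)\rho_i(s)\,\frac{ds}s.
\]
As $\rho_i(s)\le e^{-\eta s}$, the space $X$ embeds continuously in $H$, and
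$h\mapsto\rho h$ is bounded from $H$ to $L^1$. Thus
\[
Th:=B_\Lambda(\rho h)
\]
defines a bounded operator from $H$ to $X$.
Its kernel with respect to $\rho_j(r)\,dr/r$ is
$\int\kappa(\xi sr)\,\Lambda_{ij}(d\xi)$, which is symmetric in $(i,s)$ and
$(j,r)$, and is $O(sr)$.
So $T$ is a self-adjoint Hilbert--Schmidt operator on $H$.

The next lemma is an analogue of the norm bound for the stability operator of
the quadratic vector equation \cite{AEK19}, which is proved by a
Perron--Frobenius argument.
Our kernel changes sign, so we need a smaller cone than that of the nonnegative
functions.

\begin{lemma}[strict contraction]\label{lem:contr}
The norm of $T$ on $H$ is less than $1$.
\end{lemma}

\begin{proof}
Let $\cC\subset X$ consist of the functions
$h_i(s)=s\int e^{-\lambda s}\,m_i(d\lambda)$, where the $m_i$ are finite
positive measures on $[0,\infty)$. Elements of $\cC$ are nonnegative.
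For such an $h$, the second identity in \eqref{eq:bessel} gives
\[
(Th)_i(s)=s\sum_{j=1}^n\iint
\E\bigl[\xi u_{j\lambda}^2e^{-s\xi u_{j\lambda}}\bigr]
\,m_j(d\lambda)\,\Lambda_{ij}(d\xi),
\]
where $u_{j\lambda}:=(\lambda+1/v_j)^{-1}\le1/\eta$.
Hence $T\cC\subset\cC$.

Let $q_i(s):=sf_i'(s)$. By \eqref{eq:f},
\[
q_i(s)=\eta s+\sum_{j=1}^n\int\E[s\xi v_je^{-s\xi v_j}]\,\Lambda_{ij}(d\xi),
\]
so $q\in\cC$.
We also have $\rho_j(r)q_j(r)/r=-\rho_j'(r)=\E[v_j^{-1}e^{-r/v_j}]$.
Using \eqref{eq:bessel} again, we find that $(Tq)_i(s)$ is exactly the sum in
the last display. In other words, $q=\eta\ell+Tq$, and so
\[
q=\eta\sum_{k<N}T^k\ell+T^Nq\qquad\text{for all $N$.}
\]
Every term on the right lies in $\cC$.
The nonnegative numbers $\langle\ell,T^k\ell\rangle$ therefore have sum at most
$\langle\ell,q\rangle/\eta$, and in particular they tend to $0$.

If $h\in\cC$ and $h\le\ell$, then the nonnegativity of $T^{2k}h$ and
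$T^{2k}\ell$ gives
\[
\|T^kh\|_H^2=\langle h,T^{2k}h\rangle\le\langle\ell,T^{2k}h\rangle
=\langle T^{2k}\ell,h\rangle\le\langle T^{2k}\ell,\ell\rangle\to0.
\]
Now suppose that $T\chi=\beta\chi$ with $|\beta|\ge1$.
For each such $h$, we have
$|\langle\chi,h\rangle|\le|\langle\chi,T^kh\rangle|\to0$.
Take $h$ to be $se^{-\lambda s}$ in component $i$ and $0$ in the others.
We see that the integrable function $\chi_i\rho_i$ has vanishing Laplace
transform, so $\chi=0$.
Since $T$ is compact and self-adjoint, the lemma follows.
\end{proof}

The lemma allows us to differentiate \eqref{eq:fix} by the implicit function
theorem. (A similar device was used on the Bethe lattice by Klein
\cite{Kle98}.) From now on, $f$, $\rho$, $H$, and $T$ refer to $\Lambda^t$.

\begin{lemma}[differentiation]\label{lem:diff}
The map $(t,\eta)\mapsto f\in X$ is $C^1$ on $[0,1]\times(0,\infty)$, and
\[
\partial_tf=(1+T)^{-1}b,\qquad\partial_\eta f=(1+T)^{-1}\ell.
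\]
\end{lemma}

\begin{proof}
Let $O$ be the open set of $h\in X$ with $\inf_{i,s}h_i(s)/s>0$.
The map $h\mapsto e^{-h}$ is $C^1$ from $O$ to $L^1$, with derivative
$k\mapsto-e^{-h}k$. This follows from Taylor's formula, because $s^2e^{-as}$ is
integrable for every $a>0$.

We first check that $f$ is continuous in $(t,\eta)$.
The functions $f^{(d)}$ defined from $v^{(d)}$ in place of $v$ satisfy
$f^{(0)}=\eta\ell$ and $f^{(d+1)}=\eta\ell+B_{\Lambda^t}e^{-f^{(d)}}$.
By induction, they are continuous in $(t,\eta)$.
For fixed $i$ and $s$, the number $f_i(s)$ is the increasing limit of
$f_i^{(2d)}(s)$ and the decreasing limit of $f_i^{(2d+1)}(s)$.
It is thus both lower and upper semicontinuous in $(t,\eta)$.
By dominated convergence $\rho$ is continuous in $L^1$, and by \eqref{eq:fix}
$f$ is continuous in $X$.

The map
\[
(h,t,\eta)\mapsto h-\eta\ell-(B_{\Lambda^0}+tB_\Delta)e^{-h}
\]
is $C^1$ from $O\times\R\times\R$ to $X$, and vanishes at $h=f$.
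Its derivative in $h$ there is $1+T$.
This operator is invertible on $H$ by Lemma~\ref{lem:contr}.
It is also invertible on $X$, since $(1+T)^{-1}=1-T(1+T)^{-1}$ and $T$ is
bounded from $H$ to $X$.
By continuity, $f$ agrees locally with the solution provided by the implicit
function theorem. Differentiating \eqref{eq:fix} gives the two formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let
\begin{align*}
g(t,\eta)&:=\int_\R\frac{\eta}{\eta^2+x^2}\,\mu_{\Lambda^t}(dx)
=\frac1n\sum_i\E v_i=\frac1n\sum_i\int_0^\infty\rho_i(s)\,ds,\\
D(t,\eta)&:=\frac1n\sum_i\int_0^\infty\rho_i(s)(B_\Delta\rho)_i(s)\,\frac{ds}s.
\end{align*}
Frullani's integral
$\int_0^\infty e^{-s/u}(1-e^{-sa})\,ds/s=\log(1+au)$ shows that $D$ is the right
side of \eqref{eq:first}. In particular, $D=O(\eta^{-2})$ uniformly in $t$.

The function $D$ is a bounded symmetric quadratic form evaluated at
$\rho\in L^1$.
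So it is $C^1$, and $\partial D=-2\langle\partial f,b\rangle$ for either partial
derivative $\partial$.
By Lemma~\ref{lem:diff} and the self-adjointness of $T$,
\[
\partial_tg=-\langle\ell,(1+T)^{-1}b\rangle
=-\langle\partial_\eta f,b\rangle=\tfrac12\partial_\eta D.
\]
Since $\Phi(t)=2\int_\eta^\infty(y^{-1}-g(t,y))\,dy$, we obtain
\[
\Phi(t)-\Phi(0)
=-\lim_{Y\to\infty}\int_0^t\int_\eta^Y\partial_yD(u,y)\,dy\,du
=\int_0^tD(u,\eta)\,du.
\]
This proves \eqref{eq:first}.
Finally, the spectrum of $1+T$ lies in $(0,2)$, so
\[
\Phi''(t)=\partial_tD=-2\langle(1+T)^{-1}b,b\rangle\le-\langle b,b\rangle.
\qedhere
\]
\end{proof}

\section{Proof of necessity}\label{sec:nec}

For a probability measure $\mu$, let
$U_\mu(s):=\int sx^2/(1+sx^2)\,\mu(dx)$. Then
\begin{equation}\label{eq:U}
\Phi_\eta(\mu)=\int_0^{\eta^{-2}}U_\mu(s)\,\frac{ds}s.
\end{equation}
The estimates in the next lemma involve neither the size of the profile nor a
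bound on its weights or row sums. This is what lets us pass to heavy-tailed
limits without a condition like \eqref{eq:margin}.

\begin{lemma}[gain from pooling]\label{lem:gain}
For a profile $\Lambda$, let
\[
\psi_i(s):=\sum_j\int(1-e^{-s\xi})\,\Lambda_{ij}(d\xi),\quad
\bar\psi:=\frac1n\sum_i\psi_i,\quad
R:=\frac1n\sum_i|\psi_i-\bar\psi|.
\]
Then $U_{\mu_\Lambda}\le\bar\psi$, and for all $\eta>0$,
\[
\Phi_\eta(\mu_{\bar\Lambda})-\Phi_\eta(\mu_\Lambda)\ge
\frac12\int_0^\infty
\Bigl(\frac{R(a)}2-\bar\psi(\eta^{-2})\bar\psi(a)\Bigr)_+^2
e^{-\eta^2a-\bar\psi(a)}\,\frac{da}a.
\]
\end{lemma}

\begin{proof}
Since $v_j\le1/\eta$, equation \eqref{eq:f} gives
\begin{equation}\label{eq:fupper}
f_i(s)\le\eta s+\psi_i(s/\eta).
\end{equation}
Using $1-e^{-x}\le x$ and then Jensen's inequality for the concave function
$\bar\psi$, we get
\[
U_{\mu_\Lambda}(\eta^{-2})=1-\frac\eta n\sum_i\E v_i
\le\int_0^\infty\eta e^{-\eta s}\bar\psi(s/\eta)\,ds\le\bar\psi(\eta^{-2}).
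\]
This is the first claim.

Apply Theorem~\ref{thm:conc} with $\Lambda^0=\bar\Lambda$ and
$\Lambda^1=\Lambda$.
At $t=0$ the $v_i$ all have the same law.
Since $\sum_{i,j}\Delta_{ij}=0$, it follows that $\Phi'(0)=0$, and therefore
\begin{equation}\label{eq:taylor}
\Phi(0)-\Phi(1)=-\int_0^1(1-t)\Phi''(t)\,dt.
\end{equation}

Fix $t$, and let $\delta:=\bar\psi(\eta^{-2})$.
All the profiles $\Lambda^t$ have the same $\bar\psi$.
By the first claim, the variables $v_j$ of $\Lambda^t$ thus satisfy
$n^{-1}\sum_j\E[\eta v_j]\ge1-\delta$.
Concavity gives $\bar\psi(ua)\ge u\bar\psi(a)$ for $0\le u\le1$, so
\begin{align*}
b_i(\eta a)&=\sum_j\int\E[1-e^{-a\xi\eta v_j}]\,\Lambda_{ij}(d\xi)
-\frac1n\sum_j\E\bar\psi(a\eta v_j)\\
&\le\psi_i(a)-(1-\delta)\bar\psi(a).
\end{align*}
Hence $|b_i(\eta a)|\ge d_i(a):=\bigl((1-\delta)\bar\psi(a)-\psi_i(a)\bigr)_+$.
If $d_i(a)>0$, then $\psi_i(a)\le\bar\psi(a)$, and \eqref{eq:fupper} for
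$\Lambda^t$ gives
\[
f_i(\eta a)\le\eta^2a+(1-t)\bar\psi(a)+t\psi_i(a)\le\eta^2a+\bar\psi(a).
\]
Substituting $s=\eta a$ in \eqref{eq:second}, we obtain
\[
-\Phi''(t)\ge\int_0^\infty\frac1n\sum_id_i(a)^2\,
e^{-\eta^2a-\bar\psi(a)}\,\frac{da}a.
\]
The average of $(\bar\psi-\psi_i)_+$ is $R/2$, so the average of $d_i$ is at
least $(R/2-\delta\bar\psi)_+$.
The Cauchy--Schwarz inequality and \eqref{eq:taylor} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
By \cite[Theorem 25.3]{Sat99}, condition \eqref{eq:log} is equivalent to
$\int_{|x|>1}\log|x|\,m(dx)<\infty$.
Since $\int_0^1(1-e^{-sx^2})\,ds/s$ is comparable to $\log(1+x^2)$, this means
that
\begin{equation}\label{eq:dini}
\int_0^1\psi(s)\,\frac{ds}s<\infty.
\end{equation}

Let $M$ be admissible, and let $\bar\psi_{n,M}$ be the function $\bar\psi$ of
the profile $\Lambda_{n,M}$.
It converges pointwise to $\psi^M(s):=\int_{[0,M]}\phi_s\,d\theta$, and
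$\bar\psi_{n,M}(s)/s\le M\bar\theta_n([0,\infty))$.
So it converges to $\psi^M$ in $L^1((0,1],ds/s)$.
By \eqref{eq:dini}, we have $\psi^M\to\psi$ in the same space as $M\to\infty$.
Combine this with Lemma~\ref{lem:reduct} for $W_n$ and $\bar W_n$.
If admissible $M_n$ tend to infinity slowly enough, then
$\Lambda_n:=\Lambda_{n,M_n}$ satisfies
\begin{equation}\label{eq:diag}
L(\E\mu_{W_n},\mu_{\Lambda_n})\to0,\quad
\mu_{\bar\Lambda_n}\tto\mu_\nu,\quad
\int_0^1|\bar\psi_{n,M_n}-\psi|\,\frac{ds}s\to0.
\end{equation}
The functions $\bar\psi$ and $R$ of $\Lambda_n$ differ from $\bar\psi_n$ and
$R_n$ by at most $2\bar\theta_n((M_n,\infty))$, which tends to $0$.

By Lemma~\ref{lem:gain}, both $U_{\mu_{\Lambda_n}}$ and
$U_{\mu_{\bar\Lambda_n}}$ are at most $\bar\psi_{n,M_n}\wedge1$.
Since $\psi(0+)=0$, this proves tightness. It also shows that
\begin{equation}\label{eq:Ubound}
U_{\mu_\nu}\le\psi\wedge1,
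\end{equation}
so $\Phi_\eta(\mu_\nu)<\infty$ by \eqref{eq:U} and \eqref{eq:dini}.

Restrict $n$ to a subsequence along which $\E\mu_{W_n}\tto\mu$.
Weak convergence implies pointwise convergence of $U$, and the last part of
\eqref{eq:diag} supplies uniform integrability in \eqref{eq:U}. Hence
\[
\Phi_\eta(\mu_{\Lambda_n})\to\Phi_\eta(\mu)\qquad\text{and}\qquad
\Phi_\eta(\mu_{\bar\Lambda_n})\to\Phi_\eta(\mu_\nu).
\]
Let $R_*:=\liminf R_n$ along the subsequence.
Lemma~\ref{lem:gain} and Fatou's lemma give
\begin{equation}\label{eq:gap}
\Phi_\eta(\mu_\nu)-\Phi_\eta(\mu)\ge\frac12\int_0^\infty
\Bigl(\frac{R_*(a)}2-\psi(\eta^{-2})\psi(a)\Bigr)_+^2
e^{-\eta^2a-\psi(a)}\,\frac{da}a,
\end{equation}
and the right side is nonnegative.

Suppose that \eqref{eq:rows} fails along the subsequence.
By Lemma~\ref{lem:rows}, we can pass to a further subsequence on which
$R_n(s_0)\ge\eps$ for some $s_0,\eps>0$.
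Each $\psi_{ni}$ is nondecreasing, so
\[
|R_n(a)-R_n(s_0)|\le2|\bar\psi_n(a)-\bar\psi_n(s_0)|.
\]
For this further subsequence, it follows that $R_*\ge\eps/2$ on an interval
around $s_0$.
As $\psi(\eta^{-2})\to0$ when $\eta\to\infty$, the right side of \eqref{eq:gap}
is positive for all large $\eta$.
\end{proof}

If $\E\mu_{W_n}\tto\mu_\nu$, then we can take $\mu=\mu_\nu$ along the whole
sequence in Theorem~\ref{thm:ext}.
The inequality is not strict, so \eqref{eq:rows} holds.
This completes the proof of Theorem~\ref{thm:main}.

\section{Fractional moments, graphs, and heavy tails}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:frac}]
Since $U_\mu(s)\to1-\mu(\{0\})$ as $s\to\infty$, and $\Phi_1(\mu)<\infty$,
formula \eqref{eq:U} gives
\[
\Phi_\eta(\mu)/\log(\eta^{-2})\to1-\mu(\{0\})\qquad\text{as $\eta\to0$.}
\]
The same holds for $\mu_\nu$, which proves the claim about atoms.

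For $0<p<2$, scaling and Tonelli's theorem give positive constants $C_p$ and
$C_p'$ such that every probability measure $\mu$ satisfies
\[
\int_\R|x|^p\,d\mu=C_p\int_0^\infty\Phi_\eta(\mu)\eta^{p-1}\,d\eta
=C_p'\int_0^\infty U_\mu(s)s^{-1-p/2}\,ds.
\]
The first identity and Theorem~\ref{thm:ext} give the inequality.
If $\nu$ has a finite $p$th absolute moment, then
$\int_{|x|>1}|x|^p\,m(dx)<\infty$ by \cite[Theorem 25.3]{Sat99}, and so
$\int_0^1\psi(s)s^{-1-p/2}\,ds<\infty$.
The second identity and \eqref{eq:Ubound} then show that
$\int|x|^p\,d\mu_\nu<\infty$.
If \eqref{eq:rows} fails along the subsequence, the inequality is strict by
Theorem~\ref{thm:ext}.
If it holds, then Section~\ref{sec:suff}, applied along the subsequence, gives
$\mu=\mu_\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
The assumption on $p_{ij}^2$ gives \eqref{eq:zero} and \eqref{eq:null}.
We have $\psi_{ni}(s)=(1-e^{-s})\sum_jp_{ij}$.
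By Lemma~\ref{lem:null}, condition \eqref{eq:pool} holds for the compound
Poisson law $\nu$ with L\'evy measure $c(\delta_{-1}+\delta_1)/2$.
By Lemma~\ref{lem:rows}, the third condition of the corollary is equivalent to
\eqref{eq:rows}. It holds for $G(n,c/n)$, so $\mu_\nu=\mu_c$.

The second moments of $\E\mu_{W_n}$ are bounded.
Thus $e_n\to\int|x|\,d\mu$ along any subsequence on which
$\E\mu_{W_n}\tto\mu$.
The claims now follow from Theorem~\ref{thm:main} and from
Corollary~\ref{cor:frac} with $p=1$, by passing to convergent subsequences.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Symmetry gives \eqref{eq:zero}, and the tail bound
$\P(|\w|>\eps)=O(|a_{ij}/\eps|^\alpha)$ gives \eqref{eq:null}.
If $e^{-\gamma|u|^\alpha}$ is the characteristic function of $\nu$, then that of
$\bar\nu_n$ is
\[
\Bigl(\frac1{n^2}\sum_{i,j}e^{-\gamma|a_{ij}u|^\alpha}\Bigr)^n
\to e^{-\gamma|u|^\alpha},
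\]
so \eqref{eq:pool} holds.
Let $r_i:=\sum_j|a_{ij}|^\alpha$.
Then $\nu_{ni}$ is the dilation of $\nu$ by $r_i^{1/\alpha}$.
So \eqref{eq:rows} says that $r_i\to1$ in probability for a uniformly chosen
$i$. Since $r_i\ge0$ and its mean tends to $1$, this is equivalent to
convergence in $L^1$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\appendix
\section{Reductions}\label{app:reduct}

We prove Lemmas \ref{lem:delete} and~\ref{lem:reduct}.
For $n\times n$ Hermitian matrices $A$ and $B$, we have
\begin{equation}\label{eq:rank}
L(\mu_A,\mu_B)^3\le\frac{\tr(A-B)^2}n,\qquad
\sup_x|F_A(x)-F_B(x)|\le\frac{\rank(A-B)}n,
\end{equation}
where $F_A$ and $F_B$ are the distribution functions of $\mu_A$ and $\mu_B$;
see \cite[A.41 and A.43]{BS10}.
The next lemma is an inhomogeneous version of the moment computations in
\cite{KSV04,Zak06}.

\begin{lemma}[bounded rows]\label{lem:bdd}
Let $(W_n)$ be a Hermitian Wigner ensemble with $|\w|^2\le M$, and write
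$\sigma_{ij}:=\E|\w|^2$. Assume that
\begin{equation}\label{eq:small}
\frac1n\sum_{i,j=1}^n\bigl(|\E\w|^2+\sigma_{ij}^2\bigr)\to0
\end{equation}
and that $\sup_{n,i}\sum_j\sigma_{ij}<\infty$.
Then $L(\E\mu_{W_n},\mu_{\Lambda_{n,M}})\to0$.
The dimension $n$ may be restricted to any infinite set.
\end{lemma}

\begin{proof}
Let $W_n':=W_n-\E W_n$. By \eqref{eq:rank} and \eqref{eq:small}, we have
$L(\E\mu_{W_n},\E\mu_{W_n'})\to0$.
The bound in \eqref{eq:mom} is uniform in $n$, so it is enough to show that for
each $k$,
\[
\frac1n\E\tr(W_n')^k-\sum_\bc S(\bc,\Lambda_{n,M})\to0.
\]

Expand the trace over the shapes $\bc$ of length $k$ and the injective
labelings $F$ of their vertices.
A shape that crosses some edge or loop only once contributes $0$.
For every other shape, each expectation is bounded by a constant times
$\prod_{\{x,y\}\in E}\sigma_{F(x)F(y)}$, because $|\w'|^2\le4M$ and
$\E|\w'|^2\le\sigma_{ij}$.

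Fix $\eps>0$ and let $J:=\{i:\max_j\sigma_{ij}>\eps\}$.
By \eqref{eq:small}, we have $|J|/n\to0$.
The labelings, injective or not, that send a given vertex into $J$ contribute
$O(|J|/n)$ to the normalized sum of these products.
Indeed, bound the factors outside a spanning tree by $M$, and remove leaves
toward the given vertex.
In the labelings that avoid $J$, every factor is at most $\eps$.

If the graph of $\bc$ is not a tree, then an edge outside a spanning tree makes
the total contribution $O(\eps)+o(1)$.
If it is a tree, then the expectation for an injective $F$ equals
$\prod_{e=\{x,y\}}\E|w'_{F(x)F(y)}|^{2k_e}$.
Summing this product over all $F$ rather than the injective ones changes the
result by $O(\eps)+o(1)$.
To see this, suppose that $F(x)=F(y)$ with $x\ne y$, and remove leaves toward
$x$. The sum over the label of $y$ is then a single term of size $O(\eps)$.

Finally, for each $l\ge1$,
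\[
\bigl|\E|\w'|^{2l}-\E|\w|^{2l}\bigr|=O\bigl(|\E\w|^2+\sigma_{ij}^2\bigr).
\]
For $l=1$ the left side equals $|\E\w|^2$.
For $l\ge2$, the mean value theorem bounds it by a constant times
$|\E\w|(\sigma_{ij}+|\E\w|^2)$.
Replace the factors by $A^{(k_e)}$ one edge at a time, and estimate each error
by removing leaves toward that edge.
By \eqref{eq:small}, the total error is $o(1)$.
We are left with $S(\bc,\Lambda_{n,M})$, and $\eps$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Keep $\Lambda$ fixed and let $N$ be large.
Consider the real symmetric matrix indexed by
$\{1,\ldots,n\}\times\{1,\ldots,N\}$ with the following independent upper
triangular entries.
The entry at $((i,a),(j,b))$ is $\sqrt\xi$, where $\xi$ has law
$\Lambda_{ij}/N$ on $(0,M]$ and equals $0$ with the remaining probability.
If we forget the second coordinate of each type, then the tree of this matrix
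has the law of the tree of $\Lambda$.
By Lemma~\ref{lem:bdd}, the mean spectral distribution converges to
$\mu_\Lambda$ as $N\to\infty$.

Setting the rows and columns $(i,a)$ with $i\notin K$ to zero gives the limit
$\mu_{\Lambda^K}$ in the same way.
This change has rank at most $2(n-|K|)N$, so \eqref{eq:rank} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduct}]
Let $\widetilde W_n$ have the entries $\tilde w_{ij}:=\w\I\{|\w|^2\le M\}$.
The rank of a matrix is at most the number of its nonzero entries, so
\eqref{eq:rank} gives
\[
L(\E\mu_{W_n},\E\mu_{\widetilde W_n})\le\bar\theta_n((M,\infty))
\to\theta((M,\infty)).
\]
It remains to show that $L(\E\mu_{\widetilde W_n},\mu_{\Lambda_{n,M}})\to0$.

Let $\sigma_{ij}:=\E|\tilde w_{ij}|^2$.
Then $n^{-1}\sum_{i,j}\sigma_{ij}\le M\bar\theta_n([0,\infty))\le C_0$ for some
constant $C_0$. We have
\[
|\E\tilde w_{ij}|\le\bigl|\E[\w;|\w|\le1]\bigr|+\sqrt M\,\P(|\w|>1).
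\]
Also, the bound $\sigma_{ij}\le\eps^2+M\P(|\w|>\eps)$ implies
\[
\sigma_{ij}^2\le2\eps^2\sigma_{ij}+M^2\P(|\w|>\eps)^2.
\]
By \eqref{eq:zero} and \eqref{eq:null}, the matrices $\widetilde W_n$ therefore
satisfy \eqref{eq:small}.

For $C>0$, let $K_n:=\{i:\sum_j\sigma_{ij}\le C\}$, so that
$(n-|K_n|)/n\le C_0/C$.
Lemma~\ref{lem:bdd} applies to $\widetilde W_n$ once the entries outside
$K_n\times K_n$ are set to zero.
By \eqref{eq:rank} and Lemma~\ref{lem:delete}, it follows that
\[
\limsup_{n\to\infty}L(\E\mu_{\widetilde W_n},\mu_{\Lambda_{n,M}})\le4C_0/C.
\]
Letting $C\to\infty$ completes the proof.
\end{proof}

\begin{thebibliography}{BSSS22}

\bibitem[AEK19]{AEK19}
O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger.
Quadratic vector equations on complex upper half-plane.
\emph{Mem. Amer. Math. Soc.}, 261, 2019.

\bibitem[AHM23]{AHM23}
L.~Avena, R.~S. Hazra, and N.~Malhotra.
Limiting spectra of inhomogeneous random graphs.
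arXiv:2312.02805, 2023.

\bibitem[BCC11]{BCC11}
C.~Bordenave, P.~Caputo, and D.~Chafa\"{\i}.
Spectrum of large random reversible Markov chains: heavy-tailed weights on the
complete graph. \emph{Ann. Probab.}, 39, 2011.

\bibitem[BDG09]{BDG09}
S.~Belinschi, A.~Dembo, and A.~Guionnet.
Spectral measure of heavy tailed band and covariance random matrices.
\emph{Comm. Math. Phys.}, 289, 2009.

\bibitem[BG08]{BG08}
G.~Ben~Arous and A.~Guionnet.
The spectrum of heavy tailed random matrices.
\emph{Comm. Math. Phys.}, 278, 2008.

\bibitem[BGM14]{BGM14}
F.~Benaych-Georges, A.~Guionnet, and C.~Male.
Central limit theorems for linear statistics of heavy tailed random matrices.
\emph{Comm. Math. Phys.}, 329, 2014.

\bibitem[BGT13]{BGT13}
M.~Bayati, D.~Gamarnik, and P.~Tetali.
Combinatorial approach to the interpolation method and scaling limits in sparse
random graphs. \emph{Ann. Probab.}, 41, 2013.

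\bibitem[BL10]{BL10}
C.~Bordenave and M.~Lelarge.
Resolvent of large random graphs.
\emph{Random Structures Algorithms}, 37, 2010.

\bibitem[BS10]{BS10}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}.
Springer, second edition, 2010.

\bibitem[BSSS22]{BSSS22}
A.~Bose, K.~Saha, A.~Sen, and P.~Sen.
Random matrices with independent entries: beyond non-crossing partitions.
\emph{Random Matrices Theory Appl.}, 11, 2022.

\bibitem[Chi21]{Chi21}
C.~W. Chin.
Necessary and sufficient conditions for convergence to the semicircle
distribution. arXiv:2105.09519, 2021.

\bibitem[GNT15]{GNT15}
F.~G\"otze, A.~Naumov, and A.~Tikhomirov.
Limit theorems for two classes of random matrices with dependent entries.
\emph{Theory Probab. Appl.}, 59, 2015.

\bibitem[Jun18]{Jun18}
P.~Jung.
L\'evy--Khintchine random matrices and the Poisson weighted infinite skeleton
tree. \emph{Trans. Amer. Math. Soc.}, 370, 2018.

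\bibitem[Kal02]{Kal02}
O.~Kallenberg.
\emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem[Kle98]{Kle98}
A.~Klein.
Extended states in the Anderson model on the Bethe lattice.
\emph{Adv. Math.}, 133, 1998.

\bibitem[KSV04]{KSV04}
O.~Khorunzhy, M.~Shcherbina, and V.~Vengerovsky.
Eigenvalue distribution of large weighted random graphs.
\emph{J. Math. Phys.}, 45, 2004.

\bibitem[RB88]{RB88}
G.~J. Rodgers and A.~J. Bray.
Density of states of a sparse random matrix.
\emph{Phys. Rev. B}, 37, 1988.

\bibitem[Sat99]{Sat99}
K.~Sato.
\emph{L\'evy Processes and Infinitely Divisible Distributions}.
Cambridge University Press, 1999.

\bibitem[Zak06]{Zak06}
I.~Zakharevich.
A generalization of Wigner's law.
\emph{Comm. Math. Phys.}, 268, 2006.

\end{thebibliography}
\end{document}
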